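\documentclass[5p,twocolumn]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{A short proof of Riemannian synchronization of multi-agent\\
nonlinear systems over undirected weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Cellier-Devaux, Astolfi
and Andrieu. The theorem states that a diffusive feedback with large
enough gain synchronizes identical input-affine agents, globally and
exponentially, over any connected undirected weighted graph. It assumes
growth bounds on the dynamics and a Riemannian metric satisfying a
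Riccati-type inequality, a Killing condition and an integrability
condition. Under the same hypotheses, we replace the edge Laplacian
analysis by the auxiliary system of Wang and Slotine, applied through
the input channel. One differential inequality then gives the result.
The decay rate is unchanged, and the gain threshold is lowered to the
smallest value that guarantees this rate for the whole class of agents.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A basic question about a network of identical systems is whether a
feedback built on differences between neighbours can bring all the
states together. The known answers depend on the graph and on the class
of agents. Linear agents are well understood \cite{SS,LDCH}. For
nonlinear agents, global results are usually obtained with a constant
metric or norm \cite{WS,LLFX,AS}. When the input vector field depends on
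the state, it is natural to let the metric depend on it too. Such
metrics give local synchronization in \cite{AJT}, and global
synchronization in the presence of a leader in \cite{GAAC,GZAAC}.

Cellier-Devaux, Astolfi and Andrieu \cite[Theorem~1]{CAA} proved that
the feedback of \cite{GAAC,GZAAC} needs no leader: it works on every
connected undirected weighted graph. Theirs is the only proof of this
theorem that we know. It attaches a path to each edge and lets these
paths evolve under coupled dynamics. The coupling requires a
modification of the edge Laplacian, obtained from a basis of the cycle
space and Finsler's lemma. A second matrix is then designed to keep the
two ends of every path on the corresponding agents.

Our objective is to prove the theorem, under the same hypotheses,
without these constructions. We add a rank-one term to the Laplacian,
which makes it positive definite, and we cancel this term by an input
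common to all agents. Once that input is regarded as a given function of
time, the whole network is a contraction. Since it has a synchronized
solution, all its solutions synchronize.

The device of adding an all-to-all term and freezing its opposite is due
to Wang and Slotine \cite{WS}. Their term is a constant matrix times the
sum of the states, which in general is not compatible with a
state-dependent metric. Our adaptation is to build the term from the
feedback function and to inject it along the input vector field, whose
flow preserves the metric. The derivative that remains to be computed is
the usual one of differential passivity \cite{FSS}, also found in
\cite{GAAC,GZAAC,CAA}. The final integration along a path is standard in
contraction analysis \cite{LS}.

The argument also gives an explicit gain threshold in terms of the
algebraic connectivity. It is never larger than the threshold certified
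in \cite{CAA}, and on each graph it is optimal for the given rate and
class of agents.

\section{Preliminaries and Problem Statement}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm and $\one$ for a vector of
ones. An undirected weighted graph on $N\geq2$ nodes is given by weights
$a_{ij}=a_{ji}\geq0$, with $a_{ii}=0$. Its Laplacian $L=(\ell_{ij})$ is
defined by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$. It is symmetric and
$L\one=0$. If the graph is connected, the eigenvalues of $L$ are
$0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$.

The agents are
\begin{equation}\label{dyn}
  \dot x_i=f(x_i)+g(x_i)u_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\RR^n$, $u_i\in\RR$ and $f,g:\RR^n\to\RR^n$ of class $C^1$.
We seek a diffusive feedback and constants $k,\mu>0$ such that every
closed-loop solution exists for all $t\geq0$ and satisfies
\begin{equation}\label{sync}
  \sum_{i,j}\|x_i(t)-x_j(t)\|
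  \leq k e^{-\mu t}\sum_{i,j}\|x_i(0)-x_j(0)\|.
\end{equation}

The following notation serves only to state the gain used in \cite{CAA}.
Orient the edges arbitrarily and let $E$ be the incidence matrix, so
that $E^\top y$ has entry $y_j-y_i$ on the edge $(i,j)$. Let $W$ be the
diagonal matrix of the edge weights and $\overline w$ the largest
weight. Given any matrix $\Upsilon$ with
\begin{equation}\label{ups}
  \Upsilon E^\top=E^\top L,\qquad W\Upsilon+\Upsilon^\top W\succ0,
\end{equation}
the threshold of \cite{CAA} is
\begin{equation}\label{star}
  \beta^\star=\frac{\rho\,\overline w}{2\underline\lambda},\qquad
  \underline\lambda=\min_{\|e\|=1}e^\top W\Upsilon e,
\end{equation}
where $\rho>0$ is the constant of Assumption~\ref{ass:riem} below. In
\cite{CAA}, $\underline\lambda$ is called the minimal eigenvalue of
$W\Upsilon$. This matrix need not be symmetric, and the proof there
uses its symmetric part, as in \eqref{star}. Nothing is lost by this
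reading: Section~\ref{sec:test} shows that no threshold below ours is
valid, however it is defined.

We use one standard fact on differential equations
\cite[Chapters~III and~V]{H}. Let $F(t,z)$ and $\partial F/\partial z$
be continuous, with $\|F(t,z)\|\leq c(t)(1+\|z\|)$ for a continuous
function $c$. Then the solutions of $\dot z=F(t,z)$ are unique and exist
for all $t\geq0$. They are $C^1$ in the initial condition, and their
derivative with respect to it solves the variational equation.

\section{Properties of the Laplacian matrix}\label{sec:lap}

The first item below is the only property of the graph that enters the
convergence analysis. The second compares our gain with \eqref{star}.

\begin{lemma}\label{lem}
Consider a connected undirected graph and let $\rho>0$.
\begin{enumerate}
\item[(i)] If $\beta\geq\rho/(2\lambda_2)$, then
$K=\beta L+\frac{\rho}{2N}\one\one^\top$ satisfies
$K\one=\frac\rho2\one$ and $2K\succeq\rho I_N$.
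\item[(ii)] For every $\Upsilon$ satisfying \eqref{ups}, we have
$\beta^\star\geq\rho/(2\lambda_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $L\one=0$, we have $K\one=\frac\rho2\one$. On $\one^\perp$ the
symmetric matrix $K$ agrees with $\beta L$, whose eigenvalues there are
at least $\beta\lambda_2\geq\rho/2$.

(ii) Let $Ly=\lambda_2y$ with $y\neq0$. As $y$ is not constant,
$e=E^\top y$ is nonzero, and we scale $y$ so that $\|e\|=1$. By
\eqref{ups}, $\Upsilon e=\lambda_2e$. Hence
$0<\underline\lambda\leq\lambda_2\,e^\top We\leq\lambda_2\overline w$.
\end{proof}

\section{Main Result}\label{sec:results}

For a $C^1$ matrix function $P$ and a $C^1$ vector field $h$ on $\RR^n$,
the Lie derivative of $P$ along $h$ is
\[
  \cL_hP=\sum_{m=1}^n h_m\,\partial_mP
  +P\frac{\partial h}{\partial x}
  +\frac{\partial h}{\partial x}^{\!\top}P .
\]
The three assumptions are those of \cite{CAA}.

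\begin{assumption}\label{ass:graph}
The agents communicate over a connected undirected weighted graph.
\end{assumption}

\begin{assumption}\label{ass:riem}
For some $C^1$ symmetric matrix function $P$ and some constants
$\mu,\rho,\underline p,\overline p>0$, we have on $\RR^n$
\begin{equation}\label{ric}
\begin{gathered}
  \cL_fP\preceq-2\mu P+\rho\,Pgg^\top P,\\
  \underline pI_n\preceq P\preceq\overline pI_n .
\end{gathered}
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:killing}
For some $C^2$ function $\alpha:\RR^n\to\RR$, we have on $\RR^n$
\begin{equation}\label{kil}
  \cL_gP=0,\qquad \frac{\partial\alpha}{\partial x}=g^\top P .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass:graph}--\ref{ass:killing} hold, with $f$ and
$\alpha$ globally Lipschitz and $g$ bounded. For every
$\beta\geq\rho/(2\lambda_2)$, and in particular for every
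$\beta\geq\beta^\star$, all solutions of \eqref{dyn} under the feedback
\begin{equation}\label{ui}
  u_i=-\beta\sum_{j}\ell_{ij}\alpha(x_j)
     =\beta\sum_{j}a_{ij}\bigl(\alpha(x_j)-\alpha(x_i)\bigr)
\end{equation}
exist for all $t\geq0$ and satisfy \eqref{sync}, with the rate $\mu$ of
Assumption~\ref{ass:riem} and $k=2N^2\sqrt{\overline p/\underline p}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}(ii), it suffices to treat
$\beta\geq\rho/(2\lambda_2)$. Let $K$ be as in Lemma~\ref{lem}(i). The
closed loop is $C^1$ with linear growth, so its solutions exist for all
$t\geq0$. Fix one of them, $x$, and set
$r(t)=\frac{\rho}{2N}\sum_j\alpha(x_j(t))$. Consider the auxiliary
network
\begin{equation}\label{aux}
\begin{aligned}
  \dot z_i&=f(z_i)+g(z_i)v_i,\\
  v_i&=r(t)-\textstyle\sum_jK_{ij}\alpha(z_j).
\end{aligned}
\end{equation}
It is also $C^1$ with linear growth, so the fact recalled in
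Section~\ref{sec:problem} applies. For $s\in[0,1]$, let $z(s,t)$ be its
solution with
\[
  z_i(s,0)=(1-s)\,x_1(0)+s\,x_i(0).
\]
Uniqueness identifies the two ends of this family.
\begin{enumerate}
\item[(a)] $z(1,t)=x(t)$. Indeed, at $z=x(t)$ the signal $r(t)$ cancels
the rank-one part of $K$, so that $v_i=u_i$.
\item[(b)] $z_1(0,t)=\dots=z_N(0,t)$. Indeed, $K\one=\frac\rho2\one$, so
$N$ copies of a solution of
$\dot\xi=f(\xi)+g(\xi)\bigl(r(t)-\frac\rho2\alpha(\xi)\bigr)$ solve
\eqref{aux}.
\end{enumerate}

Let $\delta_i=\partial z_i/\partial s$ and
$\eta_i=\partial\alpha(z_i)/\partial s$. By \eqref{kil},
$\eta_i=g(z_i)^\top P(z_i)\delta_i$. Since $r$ does not depend on $s$,
the variational equation is
\[
  \dot\delta_i=\Bigl(\frac{\partial f}{\partial x}(z_i)
   +v_i\frac{\partial g}{\partial x}(z_i)\Bigr)\delta_i
   -g(z_i)(K\eta)_i .
\]
For each fixed $s$, the function $V=\sum_i\delta_i^\top P(z_i)\delta_i$
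therefore satisfies
\begin{equation}\label{Vdot}
\begin{aligned}
  \dot V&=\sum_i\delta_i^\top
     \bigl[\cL_fP(z_i)+v_i\cL_gP(z_i)\bigr]\delta_i
     -2\eta^\top K\eta\\
  &\leq-2\mu V+\eta^\top(\rho I_N-2K)\eta\;\leq\;-2\mu V,
\end{aligned}
\end{equation}
by \eqref{ric}, \eqref{kil} and Lemma~\ref{lem}(i). Thus
$V(s,t)\leq e^{-2\mu t}V(s,0)$. As $\delta_l(s,0)=x_l(0)-x_1(0)$, the
bounds on $P$ give, for all $i$ and $s$,
\[
  \|\delta_i(s,t)\|\leq\sqrt{\overline p/\underline p}\;e^{-\mu t}
  \sum_l\|x_l(0)-x_1(0)\| .
\]
Finally, by (a) and (b),
\[
  x_i(t)-x_j(t)=\int_0^1\bigl(\delta_i(s,t)-\delta_j(s,t)\bigr)\,ds .
\]
Taking norms and summing over the $N^2$ pairs $(i,j)$ yields
\eqref{sync}.
\end{proof}

\begin{remark}
The signal $r$ involves all the agents, but it appears only in the
analysis. The implemented law is the distributed feedback \eqref{ui}. No
estimate of $r$ is needed, because in \eqref{Vdot} it multiplies
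$\cL_gP=0$.
\end{remark}

\begin{remark}\label{rem:dir}
An extension to directed graphs is conjectured in \cite{CAA}. It is not
needed above, but it follows from the same argument. Let $a_{ij}>0$ mean
that $i$ receives from $j$. Replace Assumption~\ref{ass:graph} by the
existence of a root, that is, a node with a directed path to every other
node, and keep the other hypotheses. Then \eqref{ui} gives \eqref{sync},
with the same $\mu$ and some $k$, for all large enough $\beta$.

To see this, take $K=\beta H$ with $H=L+\one\pi^\top$, and
$r=\beta\sum_j\pi_j\alpha(x_j)$. Facts (a) and (b) hold for any
$\pi\in\RR^N$, since $K\one$ is a multiple of $\one$. Take
$V=\sum_id_i\delta_i^\top P(z_i)\delta_i$ with $D=\diag(d_i)\succ0$.
Then \eqref{Vdot} becomes
\[
  \dot V\leq-2\mu V
  +\eta^\top\bigl(\rho D-\beta(DH+H^\top D)\bigr)\eta ,
\]
so it suffices to have $DH+H^\top D\succ0$. The customary weights for
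directed graphs achieve this. Numbering the roots first gives
$L=\bigl(\begin{smallmatrix}L_1&0\\ *&M\end{smallmatrix}\bigr)$, where
$L_1$ is the Laplacian of a strongly connected graph and $M$, if
present, is a nonsingular M-matrix. Hence there are a vector $q$ with
positive entries and a diagonal $D_2\succ0$ such that $q^\top L_1=0$ and
$D_2M+M^\top D_2\succ0$ \cite[Chapters~2 and~6]{BP}. For $\pi=(q,0)$,
the matrix $H$ is block lower triangular, with diagonal blocks
$H_1=L_1+\one q^\top$ and $M$. With $D_1=\diag(q)$ and $y\neq0$,
\[
  y^\top D_1H_1y
  =\tfrac12\sum_{i,j\text{ roots}}q_ia_{ij}(y_i-y_j)^2+(q^\top y)^2>0 .
\]
By a Schur complement, $D=\diag(D_1,\varepsilon D_2)$ works for small
$\varepsilon>0$.
\end{remark}

\section{Illustration}\label{sec:test}

We first show that the threshold of Theorem~\ref{thm} cannot be lowered.
Fix a connected undirected graph and $\rho,\mu>0$, and consider the
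scalar agents
\begin{equation}\label{lin}
  \dot x_i=\bigl(\tfrac\rho2-\mu\bigr)x_i+u_i .
\end{equation}
All the hypotheses hold with $P=1$ and $\alpha(x)=x$. If $x(0)$ is an
eigenvector of $L$ for $\lambda_2$, the feedback \eqref{ui} gives
\[
  x(t)=e^{(\rho/2-\beta\lambda_2)t}\,e^{-\mu t}\,x(0).
\]
So \eqref{sync} fails at rate $\mu$ whenever $\beta<\rho/(2\lambda_2)$.
Theorem~\ref{thm} therefore covers every gain that guarantees this rate
for all the agents satisfying its hypotheses.

The threshold $\beta^\star$ can be larger by an arbitrary factor. Take
the path on three nodes with weights $1$ and $\varepsilon\in(0,1]$. Here
$E^\top$ is onto and $L=EWE^\top$, so \eqref{ups} forces
$\Upsilon=E^\top EW$. One diagonal entry of $W\Upsilon$ is
$2\varepsilon^2$, whence $\beta^\star\geq\rho/(4\varepsilon^2)$.
Comparison with the unweighted path gives $\lambda_2\geq\varepsilon$, so
the gain $\rho/(2\varepsilon)$ already suffices.

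The last example shows why $\underline\lambda$ has to be read as in
\eqref{star}. Take the triangle with edges $(1,2)$, $(1,3)$, $(2,3)$ and
$W=\diag(1,2,2)$, and define $\Upsilon$ by
\[
  W\Upsilon=\begin{pmatrix}16&-12&12\\1&9&3\\-1&3&9\end{pmatrix}.
\]
The eigenvalues of $L$ are $0,4,6$, with eigenvectors $\one$,
$(-1,1,0)^\top$ and $(-1,-1,2)^\top$. The identity in \eqref{ups} is
checked on these three vectors, and the inequality holds by diagonal
dominance. The eigenvalues of $W\Upsilon$ itself are $10,12,12$. Using
$10$ for $\underline\lambda$ would allow $\beta=\rho/10$, which is below
$\rho/(2\lambda_2)=\rho/8$ and so fails for \eqref{lin}.

\section{Conclusion}\label{sec:ccl}

Under the hypotheses of \cite{CAA} and for
$\beta\geq\rho/(2\lambda_2)$, each closed-loop trajectory solves a
contracting auxiliary network that preserves agreement. This proves the
synchronization theorem with no analysis on the edges, and with the
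optimal gain threshold for the prescribed rate. For large enough gain,
the argument also covers directed graphs with a root. We have not
determined the optimal threshold in that case.

\end{document}
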